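\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\vars}[1]{\textsf{vars}(#1)}
\newcommand{\atoms}[1]{\textsf{atoms}(#1)}
\newcommand{\pk}[1]{\textsf{pk}(#1)}

\begin{document}

\title{A Short Proof of the Worst-Case Load Bound\\ for One-Round Parallel Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beame, Koutris and Suciu determined, up to a polylogarithmic factor, the
worst-case load of computing a full conjunctive query without self-joins in one
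round on $p$ servers. Their bound is a maximum over the fractional edge packings
of all residual queries. For relations of equal size $M$ it is $M/p^{1/\psi^*}$,
where $\psi^*$ is the edge quasi-packing number.

We give a short, self-contained proof of this theorem, for arbitrary relation
sizes and with the same constant in the lower bound. The key is that the maximum
is always attained by a set of atoms in which each atom has a variable of its
own. In particular, $\psi^*$ is an integer. The shares of the algorithm can then
be chosen greedily, and the lower bound becomes the counting argument for a
cartesian product. We keep the assumptions of the original proof. For the upper
bound, the heavy hitters are known and the input is large compared with $p$. For
the lower bound, each relation starts on its own input server, and the domain size
is at least the square of the largest cardinality.
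\end{abstract}

\section{Introduction}
\label{sec:intro}

When a join is evaluated on a large cluster, much of the cost lies in moving data
between machines. The Massively Parallel Computation (MPC)
model~\cite{BKS13,BKS14} measures this cost by the number of rounds and by the
{\em load}, the largest number of bits that one of the $p$ servers receives in a
round. The main theorem of Beame, Koutris and Suciu~\cite{BKS16} gives matching
upper and lower bounds on the worst-case load of a single round.

In this paper we prove that theorem by reducing it to its most familiar case.
Take the join of $R(x,z)$ and $S(y,z)$, each of $M$ bits. If $z$ has only one
value, the join is a cartesian product. A server with load $L$ can then produce
about a fraction $(L/M)^2$ of the output, and so $L=\Omega(M/p^{1/2})$. The
argument works because each of the two atoms has a variable that the other lacks.
Call a set of atoms {\em irredundant} if each of its atoms has a variable that
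occurs in no other atom of the set. If atom $S_j$ has $M_j$ bits, the same
reasoning suggests the lower bound
\begin{equation}\label{eq:Lambda}
\Lambda \;=\; \max_{\emptyset\neq J \text{ irredundant}}
\left(\frac{\prod_{j\in J}M_j}{p}\right)^{1/|J|}.
\end{equation}
We show that $\Lambda$ is exactly the bound of~\cite{BKS16}, for every query and
all relation sizes, and that both halves of the theorem are easy to prove in this
form.

\medskip
\noindent\textbf{Related Work.}
The proof in~\cite{BKS16} rests on four tools. Its upper bound uses linear
programming duality and a load lemma from~\cite{BKS14} for the HyperCube algorithm
of Afrati and Ullman~\cite{AU10}. Its lower bound uses an entropy estimate for
random matchings, also from~\cite{BKS14}, and Friedgut's
inequality~\cite{Friedgut04} for a query extended with unary atoms. These tools are
developed at length in~\cite{BKSlong}. Later work revisits the HyperCube load
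bound~\cite{KST22}, makes the one-round algorithm oblivious~\cite{TWD24}, and
adapts $\psi^*$ to several rounds~\cite{FFK26}. We have not found
formula~\eqref{eq:Lambda}, or the integrality of $\psi^*$, in earlier work.

Several ideas that we use are due to others. Running HyperCube once for each set
of heavy variables, and fixing variables to a constant in the hard instances, both
come from~\cite{BKS16}. Counting the tuples that a server {\em knows} from its
messages comes from~\cite{BKS13}. Joglekar and R\'e~\cite{JR16} analyzed the load
of HyperCube through its moments. The bound for cartesian products is
standard~\cite{BKS14,HY19}. Closest in spirit is the work of Hu and
Yi~\cite{HY19}, who bound a packing-based load by product bounds over sets of
relations, instance by instance, for certain classes of acyclic joins. The term
irredundant, and the remark that minimal covers are irredundant, come from the
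theory of domination in graphs~\cite{CHM78}.

\medskip
\noindent\textbf{Our Contributions.}
The new step is Lemma~\ref{lem:shares}: shares chosen greedily for the target load
$\Lambda$ never need more than $p$ servers. In Section~\ref{sec:upper} we deduce
from it that $\Lambda$ equals the bound of~\cite{BKS16}, and we obtain the upper
bound from one moment estimate. In Section~\ref{sec:lower} we prove the lower bound
$\Lambda/(4\alpha)$, where $\alpha$ is the largest arity, for messages that are
arbitrary bit strings. Both results hold under the assumptions of~\cite{BKS16},
which we list in Theorem~\ref{th:main}. None of the four tools above is used. The
only outside facts we need are the inequalities of Markov and Jensen. The
multi-round and external memory results of~\cite{BKS16} are separate, and we do
not treat them.

\section{Background}
\label{sec:background}

We fix the model and the notation, and then state the theorem to be proved.

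\subsection{The MPC Model}

There are $p\ge 2$ servers. In a one-round algorithm, each server receives
messages and then computes its output locally. The union of these outputs must be
the answer to the query. Statistics about the input, which always include the
cardinalities, are known to everyone in advance.

The algorithm below routes each tuple using only that tuple, the statistics and
shared random hash functions. It therefore works for any initial placement of the
data. The lower bound is proved, as in~\cite{BKS13,BKS14,BKS16}, for {\em input
servers}. Here each relation is held by its own input server, which sends one bit
string to each of the $p$ servers. The string may be any function of that relation
and the statistics. The output of a server is a function of the statistics and the
strings it receives. Input servers can simulate an algorithm whose input is spread
evenly over the $p$ servers~\cite[Section~2.1]{BKSlong}.

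\subsection{Conjunctive Queries}

Let $q(x_1,\dots,x_k)=S_1(\dots),\dots,S_\ell(\dots)$ be a full conjunctive query
without self-joins. Its answers are the assignments $t$ to $x_1,\dots,x_k$ whose
restriction to $\vars{S_j}$ lies in $S_j$ for every $j$. The relation $S_j$ has
arity $a_j\ge1$ and consists of $m_j\ge 1$ tuples over the domain $[n]$, where
$n\ge2$. Its size in bits is $M_j=a_jm_j\log n$, with logarithms in base 2. We
write $\bM=(M_1,\dots,M_\ell)$ and $\alpha=\max_j a_j$, and we identify a set of
atoms with its set of indices. Constants in $O(\cdot)$ may depend on $q$, and
$\tilde O(\cdot)$ also hides a power of $\log p$.

A single atom is irredundant, so definition~\eqref{eq:Lambda} gives
$\Lambda\ge M_j/p$ for every $j$. If $J$ is irredundant and $j\in J$, a variable of
$S_j$ that occurs in no other atom of $J$ is called {\em private}.

For $\bx\subseteq\vars{q}$, the {\em residual query} $q_\bx$ results from deleting
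the variables of $\bx$ and discarding the atoms left without variables. A {\em
fractional edge packing} of $q_\bx$ gives its atoms weights $u_j\ge0$ whose sum at
each remaining variable is at most 1. Let $\pk{q_\bx}$ be the set of nonzero
packings. The {\em edge quasi-packing number} $\psi^*(q)$ is the largest value of
$\sum_j u_j$ over all $\bx$ and all $\bu\in\pk{q_\bx}$.

A value is {\em heavy} (a heavy hitter) for $x_i$ if, in some relation $S_j$
containing $x_i$, at least $m_j/p$ tuples have that value at $x_i$. Each variable
has at most $\ell p$ heavy values.

\subsection{Previous Results}

Define
$$
L^{(q_\bx)}(\bM,p)=\max_{\bu\in\pk{q_\bx}}
\left(\frac{\prod_j M_j^{u_j}}{p}\right)^{1/\sum_j u_j},
\qquad
L^*=\max_{\bx\subseteq\vars{q}}L^{(q_\bx)}(\bM,p),
$$
where an empty maximum is 0. The following theorem combines the upper and lower
bounds of~\cite[Section~3]{BKS16}.

\begin{theorem}[Beame, Koutris and Suciu]\label{th:main}
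Let $q$ be a full conjunctive query without self-joins.
\begin{enumerate}
\item[(i)] Suppose that the heavy values are known and that
$p^\alpha\log n=O(L^*)$. Then $q$ can be computed in one round so that, on every
instance with sizes $\bM$, the load is $\tilde O(L^*)$ with high probability.
\item[(ii)] Let $n=\max_j m_j^2$, and consider a deterministic one-round algorithm
for $q$, with input servers, whose statistics are the cardinalities. For every
$\bx\subseteq\vars{q}$ there is a family of instances with sizes $\bM$ over which
its maximum load is at least $L^{(q_\bx)}(\bM,p)/(4\alpha)$.
\end{enumerate}
\end{theorem}

The two side conditions, that $p^\alpha$ tuples fit within the load and that
$n=\max_j m_j^2$, are imposed in~\cite{BKS16} inside the proofs. The first holds,
for example, when some relation has at least $p^{\alpha+1}$ tuples. If all sizes
equal $M$, then $L^*=M/p^{1/\psi^*(q)}$.

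\medskip
\noindent\textbf{The HyperCube algorithm.}
Let $p_1,\dots,p_k\ge1$ be real numbers, called {\em shares}, with
$\prod_i p_i\le p$. Assign a different server to each point of the grid
$\prod_i[\lfloor p_i\rfloor]$, and choose independent, uniformly random functions
$h_i:[n]\to[\lfloor p_i\rfloor]$. A tuple $t$ of $S_j$ goes to every grid point
whose $i$-th coordinate is $h_i(t[x_i])$ for all $x_i\in\vars{S_j}$. Each server
outputs the answers formed by the tuples it receives. An answer $t$ is thus found
at the point $(h_1(t[x_1]),\dots,h_k(t[x_k]))$.

\section{One-Round Algorithms}
\label{sec:one-round}

This section proves Theorem~\ref{th:main}. The triangle query
$C_3=R(x,y),S(y,z),T(z,x)$ illustrates the plan. The set $\{R,T\}$ is irredundant,
with private variables $y$ and $z$. Fix $x$ to a constant. The senders of $R$ and
$T$ do not see $S$, so any pair of their tuples might belong to an answer, and
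every pair has to meet at some server. The query is therefore as hard as the
product of $R$ and $T$. It remains to see that no query is harder than the hardest
product it contains in this way, and we begin there.

\subsection{An Optimal Algorithm}
\label{sec:upper}

We do not optimize the load of each residual query separately. We only ask for
shares that meet the common target $\Lambda$.

\begin{lemma}\label{lem:shares}
For every $\bx\subseteq\vars{q}$ there are real numbers $p_1,\dots,p_k\ge1$, with
$p_i=1$ for $x_i\in\bx$, such that $\prod_i p_i\le p$ and
\begin{equation}\label{eq:feasible}
\prod_{i:\,x_i\in\vars{S_j}}p_i\;\ge\;\frac{M_j}{\Lambda}
\qquad\text{for every } S_j\in\atoms{q_\bx}.
\end{equation}
\end{lemma}

\begin{proof}
Start with $p_i=1$ on $\bx$ and $p_i=p$ elsewhere. This
satisfies~\eqref{eq:feasible}, because $M_j/\Lambda\le p$. Now lower the $p_i$ one
after another, each as far as $p_i\ge1$ and~\eqref{eq:feasible} allow. Call an atom
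of $q_\bx$ {\em tight} if~\eqref{eq:feasible} holds for it with equality. A tight
atom stays tight, so at the end every variable with $p_i>1$ lies in a tight atom.

If there is no such variable, then $\prod_i p_i=1$. Otherwise, let $J$ be an
inclusion-minimal set of tight atoms that covers these variables. By minimality,
each atom of $J$ has a variable that lies in no other atom of $J$. So $J$ is
irredundant, and by~\eqref{eq:Lambda},
\[
\prod_i p_i\;\le\;\prod_{j\in J}\ \prod_{i:\,x_i\in\vars{S_j}}p_i
\;=\;\prod_{j\in J}\frac{M_j}{\Lambda}\;\le\;p. \qedhere
\]
\end{proof}

The next corollary is the only step of the proof that involves fractional
packings.

\begin{corollary}\label{cor:equal}
$L^*=\Lambda$.
\end{corollary}

\begin{proof}
Let $\bu\in\pk{q_\bx}$, and take the shares of Lemma~\ref{lem:shares}.
Raise~\eqref{eq:feasible} to the power $u_j$ and multiply over the atoms of
$q_\bx$. Each $p_i$ with $x_i\notin\bx$ gets an exponent of at most 1, so
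$\prod_j(M_j/\Lambda)^{u_j}\le\prod_i p_i\le p$. Hence $L^*\le\Lambda$.

Conversely, let $J$ attain the maximum in~\eqref{eq:Lambda}. Keep one private
variable for each atom of $J$, and let $\bx$ consist of all other variables. The
indicator vector of $J$ is a packing of $q_\bx$, so $L^*\ge\Lambda$.
\end{proof}

The algorithm makes $2^k$ simultaneous runs of HyperCube, one for each
$\bx\subseteq\vars{q}$, with the shares of Lemma~\ref{lem:shares}. A tuple of $S_j$
takes part in the run for $\bx$ if the variables at which its value is heavy are
exactly those of $\bx\cap\vars{S_j}$. Every answer is produced by the run for the
set of variables at which it is heavy.

\begin{theorem}\label{th:upper}
Suppose that the heavy values are known, and let $c>0$ be a constant. On every
instance with sizes $\bM$, the algorithm computes $q$ in one round, and with
probability at least $1-p^{-c}$ its load is
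$O(\Lambda\log p+p^\alpha\log n)$.
\end{theorem}

\begin{proof}
Fix a run $\bx$, a server of its grid and an atom $S_j$. Let $X$ be the number of
tuples of $S_j$ that reach this server in this run. If $\vars{S_j}\subseteq\bx$,
these tuples consist of heavy values, so $X\le(\ell p)^{a_j}$. This accounts for
the term $p^\alpha\log n$.

Otherwise, each participating tuple reaches the server with probability $1/P$,
where
$$P=\prod_{i:\,x_i\in\vars{S_j}}\lfloor p_i\rfloor\;\ge\;2^{-a_j}M_j/\Lambda .$$
The moment $\E[X^d]$ is the sum, over all sequences $t_1,\dots,t_d$ of
participating tuples, of the probability that they all reach the server. Extend
such a sequence by one more participating tuple $t$. No value at a variable outside
$\bx$ is heavy, so at most $d\,a_jm_j/p$ choices of $t$ agree with one of
$t_1,\dots,t_d$ at such a variable. Any other $t$ reaches the server independently
of $t_1,\dots,t_d$, since it uses fresh hash values outside $\bx$ and the shares on
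$\bx$ are 1. Therefore
$$
\E[X^{d+1}]\le\E[X^d]\left(\frac{m_j}{P}+\frac{d\,a_jm_j}{p}\right),
\qquad\text{and so}\qquad
\E[X^r]\le\left(\frac{m_j}{P}+\frac{r\,a_jm_j}{p}\right)^r
$$
for every integer $r\ge1$. By Markov's inequality, $X\le 2(m_j/P+r\,a_jm_j/p)$
except with probability at most $2^{-r}$. A tuple has $M_j/m_j$ bits, so this is at
most $2(2^{a_j}+r\,a_j)\Lambda$ bits. To finish, take
$r=\lceil\log(2^k\ell p^{c+1})\rceil$ and apply a union bound over the at most
$2^k\ell p$ choices of run, atom and server.
\end{proof}

Together with Corollary~\ref{cor:equal}, this proves Theorem~\ref{th:main}(i).

\begin{example}
In $C_3$, the nonempty irredundant sets are the single atoms and the pairs of
atoms. Hence $\Lambda$ is the largest of the numbers $M_j/p$ and
$\sqrt{M_iM_j/p}$ with $i\ne j$. For equal sizes $\Lambda=M/\sqrt p$. If we take
$\bx=\emptyset$ and lower the shares in the order $x,y,z$, we obtain
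$(1,\sqrt p,\sqrt p)$. The tight atoms are $R$ and $T$, the pair considered at the
start of this section.
\end{example}

\subsection{Lower Bounds}
\label{sec:lower}

A single family of instances will serve for all sets $\bx$.

\begin{theorem}\label{th:lower}
Let $n\ge\max_j m_j^2$. There is a family $\mF$ of instances with sizes $\bM$ such
that every deterministic one-round algorithm for $q$, with input servers, whose
statistics are the cardinalities, has maximum load $L\ge\Lambda/(4\alpha)$ over
$\mF$. If $m_j>p$ for all $j$, the same holds when the heavy values and their
frequencies are also known.
\end{theorem}

We first show that a short message certifies few elements of a random set.

\begin{lemma}\label{lem:known}
Let $m^2\le n$, and let $f$ map the $m$-element subsets of $[n]$ to strings of at
most $L$ bits, where $L$ is an integer. For a string $\mu$ in the image of $f$, let
$K(\mu)$ be the intersection of all sets mapped to $\mu$. If $A$ is a uniformly
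random $m$-element subset of $[n]$, then $\E\,|K(f(A))|\le 4L/\log n$.
\end{lemma}

\begin{proof}
A fixed set of $d$ elements lies in $A$ with probability at most
$(m/n)^d\le n^{-d/2}$. Since $f(A)=\mu$ implies $K(\mu)\subseteq A$, we get
$\Pr[f(A)=\mu]\le n^{-|K(\mu)|/2}$. There are at most $2^{L+1}-1\le4^L$ strings
$\mu$, so Jensen's inequality gives
\[
n^{\E|K(f(A))|/2}\;\le\;\sum_\mu\Pr[f(A)=\mu]\cdot n^{|K(\mu)|/2}\;\le\;4^L.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $J$ attain the maximum in~\eqref{eq:Lambda}. Choose a private variable $y_j$
for each $j\in J$, and let $\by=\{y_j\mid j\in J\}$. The family $\mF$ consists of
all combinations of the following choices.
\begin{itemize}
\item If $S_j$ has a variable in $\by$, it may be any relation of $m_j$ tuples that
has only the value 1 in the columns outside $\by$, and no repeated value in any
column of $\by$.
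\item Otherwise, $S_j$ is one fixed relation of $m_j$ tuples that contains
$(1,\dots,1)$.
\end{itemize}
The cardinalities are constant over $\mF$. If all $m_j>p$, then no variable of
$\by$ has a heavy value, so the heavy values and their frequencies are constant as
well. In both cases, a message from the input server of $S_j$ depends on $S_j$
alone.

For $j\in J$, the only variable of $\by$ in $S_j$ is $y_j$. So $S_j$ amounts to an
arbitrary $m_j$-element set $A_j\subseteq[n]$. Let $K_{j,s}$ be the intersection of
all $m_j$-element sets that produce the same message to server $s$ as $A_j$ does.
We claim that, for every choice of the sets $A_j$,
\begin{equation}\label{eq:cover}
\prod_{j\in J}A_j\;\subseteq\;\bigcup_{s=1}^p\ \prod_{j\in J}K_{j,s}.
\end{equation}
Take $v_j\in A_j$ for each $j\in J$. Let $t$ assign $v_j$ to $y_j$, and 1 to all
variables outside $\by$. Since no cardinality exceeds $n$, we can choose the
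relations outside $J$, as allowed in $\mF$, so that each contains the restriction
of $t$. Then $t$ is an answer, and some server $s$ outputs it. Replace one set
$A_j$ by any set $A_j'$ that produces the same message to $s$. The server still
outputs $t$, so correctness forces $v_j\in A_j'$. Thus $v_j\in K_{j,s}$ for all
$j\in J$, which proves~\eqref{eq:cover}.

Now choose the sets $A_j$ uniformly and independently. Each $K_{j,s}$ depends only
on $A_j$, so~\eqref{eq:cover} and Lemma~\ref{lem:known} give
$$
\prod_{j\in J}m_j\;\le\;\sum_{s=1}^p\ \prod_{j\in J}\E\,|K_{j,s}|
\;\le\;p\left(\frac{4L}{\log n}\right)^{|J|}.
$$
Since $m_j\log n\ge M_j/\alpha$, it follows that $L\ge\Lambda/(4\alpha)$.
\end{proof}

By Corollary~\ref{cor:equal}, $\Lambda\ge L^{(q_\bx)}(\bM,p)$ for every $\bx$. This
gives part (ii) and completes the proof of Theorem~\ref{th:main}.

\subsection{Discussion}
\label{sec:discussion}

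Applying Corollary~\ref{cor:equal} to equal sizes gives a combinatorial description
of the edge quasi-packing number.

\begin{corollary}\label{cor:integer}
$\psi^*(q)$ is the largest size of an irredundant set of atoms of $q$. In
particular, it is an integer.
\end{corollary}

Equivalently, $\psi^*(q)$ is the order of the largest permutation submatrix of the
incidence matrix of atoms and variables. A minimal edge cover is irredundant, so
$\psi^*(q)$ is at least the integral edge cover number. The corresponding
inequality for fractional covers is proved in~\cite{BKS16}.

\medskip
\noindent\textbf{Graph Queries.}
Suppose that the atoms are the edges of a simple graph $G$ on $k$ vertices. A set
of edges is irredundant exactly when it is a union of vertex-disjoint stars. If it
has $e$ edges, then one center from each star, together with the untouched
vertices, forms a dominating set of size $k-e$. Conversely, given a dominating set
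of size $k-e$, attach each other vertex to one neighbor in it to get such a union
with $e$ edges. This classical correspondence~\cite{Nieminen74} yields
$\psi^*(q)=k-\gamma(G)$, where $\gamma$ is the domination number. We get $k-1$ for
the clique and the star on $k$ vertices, and $k-\lceil k/3\rceil$ for the cycle and
the path on $k$ vertices. These agree with the values computed case by case
in~\cite{BKS16}.

\medskip
\noindent\textbf{Randomized Algorithms.}
Theorem~\ref{th:lower} holds with $8\alpha$ in place of $4\alpha$ for algorithms
with shared random bits that never exceed load $L$, never output a non-answer, and
output each answer with probability at least $1/2$. Indeed, for each $t$ fix in
advance the relations outside $J$ that make it an answer. For any value of the
random bits, the right side of~\eqref{eq:cover} contains every point whose
assignment $t$ is output on the corresponding instance. On average over the random
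bits it therefore contains at least half of the left side, and the final count
loses a factor of at most 2.

\medskip
\noindent\textbf{Inputs with Prescribed Skew.}
The hard instances of~\cite{BKS16} for a set $\bx$ have their skew at the variables
of $\bx$. Ours have it wherever the best irredundant set requires, which is all
that the worst-case theorem asks. Our argument does not reprove the lower bound for
skew-free inputs~\cite{BKS13,BKS14}. There the packings really are fractional, as
the load $M/p^{2/3}$ of the triangle query shows.

\section{Conclusion}
\label{sec:conclusion}

In the setting of~\cite{BKS16}, the worst-case one-round load of a full conjunctive
query is, up to a logarithmic factor, that of the hardest cartesian product of an
irredundant set of its atoms. A greedy choice of shares exposes this product, and
the two bounds then follow from elementary estimates.

For several rounds, the optimal load for general queries is left open
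in~\cite{BKS16,FFK26}. The analogue of $\psi^*$ cannot be an integer there, since it
is $3/2$ for the triangle. It would be interesting to know whether the tight atoms
of a greedy share assignment still point to the hard instances.

\begin{thebibliography}{99}

\bibitem{AU10}
F.~N. Afrati and J.~D. Ullman.
\newblock Optimizing joins in a map-reduce environment.
\newblock In {\em EDBT}, pages 99--110, 2010.

\bibitem{BKS13}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Communication steps for parallel query processing.
\newblock In {\em PODS}, pages 273--284, 2013.

\bibitem{BKS14}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Skew in parallel query processing.
\newblock In {\em PODS}, pages 212--223, 2014.

\bibitem{BKSlong}
P.~Beame, P.~Koutris, and D.~Suciu.
\newblock Communication cost in parallel query processing.
\newblock arXiv:1602.06236, 2016.

\bibitem{BKS16}
P.~Beame, P.~Koutris, and D.~Suciu.
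\newblock Worst-case optimal algorithms for parallel query processing.
\newblock arXiv:1604.01848, 2016.

\bibitem{CHM78}
E.~J. Cockayne, S.~T. Hedetniemi, and D.~J. Miller.
\newblock Properties of hereditary hypergraphs and middle graphs.
\newblock {\em Canadian Mathematical Bulletin}, 21:461--468, 1978.

\bibitem{Friedgut04}
E.~Friedgut.
\newblock Hypergraphs, entropy, and inequalities.
\newblock {\em American Mathematical Monthly}, 111:749--760, 2004.

\bibitem{FFK26}
S.~Frisk, A.~Fan, and P.~Koutris.
\newblock $\kappa$-Join: Combining vertex covers for parallel joins.
\newblock arXiv:2603.10177, 2026.

\bibitem{HY19}
X.~Hu and K.~Yi.
\newblock Instance and output optimal parallel algorithms for acyclic joins.
\newblock In {\em PODS}, 2019. arXiv:1903.09717.

\bibitem{JR16}
M.~Joglekar and C.~R\'e.
\newblock It's all a matter of degree: Using degree information to optimize
multiway joins.
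\newblock In {\em ICDT}, 2016. arXiv:1508.01239.

\bibitem{KST22}
B.~Ketsman, D.~Suciu, and Y.~Tao.
\newblock A near-optimal parallel algorithm for joining binary relations.
\newblock {\em Logical Methods in Computer Science}, 18(2):6:1--6:22, 2022.

\bibitem{Nieminen74}
J.~Nieminen.
\newblock Two bounds for the domination number of a graph.
\newblock {\em Journal of the Institute of Mathematics and its Applications},
14:183--187, 1974.

\bibitem{TWD24}
Y.~Tao, R.~Wang, and S.~Deng.
\newblock Parallel communication obliviousness: One round and beyond.
\newblock {\em Proceedings of the ACM on Management of Data}, 2024.
doi:10.1145/3695832.

\end{thebibliography}

\end{document}
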